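# On Lexicographic Simulation of Optimistic Tie-Breaking: Lotteries and Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bredereck, Kaczmarczyk, and Niedermeier showed that a priority order fixed in advance can break all shortlisting ties optimally for a utilitarian coalition, but not for an egalitarian one. We ask how close one can get with a random order, or with a menu of orders. Consider $m$ candidates and a fixed number $r\ge2$ of manipulators with additive utilities. For egalitarian evaluation, the best lottery loses a factor of $\Theta(\log^{r-1}m)$ in the worst case, and $\Theta(m\log^{r-2}m)$ orders are necessary and sufficient for any constant factor of at least $64r$. Factor $1+\varepsilon$, for fixed $\varepsilon>0$, takes only $m\log^{O(1)}m$ orders, whereas exact simulation can take exponentially many. Nash welfare lies between the two evaluations but is far worse than both. Its lottery loss is $\Theta(m^{r-1})$ for unrestricted utilities and $(\log m)^{2r-2-o(1)}$ for integer utilities at most $m$.

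## 1 Introduction

A festival jury shortlists two of four films: the documentaries $d_1,d_2$ and the animations $a_1,a_2$. Two jurors cooperate. One cares only about documentaries and the other only about animations. The statutes say that ties are resolved by a priority list written without knowledge of the votes, and our two jurors get to write it. They want one film of each genre whenever the tie permits this.

No list does the job. If the last film on the list is, say, an animation, then it loses when it is tied with just the two documentaries. Randomness helps: a uniformly random list that alternates between the genres succeeds with probability at least $3/4$ in every such tie. So does a little choice: one of $d_1\succ a_1\succ d_2\succ a_2$ and its reverse always succeeds. What remains of these two remedies with many candidates, more jurors, and arbitrary utilities?

The question comes from the study of coalitional manipulation for shortlisting by Bredereck, Kaczmarczyk, and Niedermeier [3]. They model an optimistic coalition by breaking ties in its favor, and they ask when a lexicographic rule can *simulate* this. For utilitarian evaluation, an order computed from the utilities alone suffices (their Proposition 1), and their polynomial-time manipulation algorithms rely on it. For egalitarian evaluation, simulation fails as soon as any part of the tie is unknown (their Proposition 2). We determine by how much it fails.

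**Our Contributions.** We consider *lotteries* over orders, and *menus* from which the best order is picked once the tie is known. Both may depend only on the utilities. For a fixed number $r\ge 2$ of manipulators, we prove the following worst-case bounds.

1. For egalitarian evaluation, the best lottery loses a factor of $\Theta(\log^{r-1}m)$. The lower bound holds for 0/1 utilities.
2. An egalitarian menu needs $\Theta(m\log^{r-2}m)$ orders for any constant factor of at least $64r$. The lower bound uses exponentially large utilities; for 0/1 utilities we prove $\Omega(m^{1-1/r})$. For every fixed $\varepsilon>0$, factor $1+\varepsilon$ is achieved by $m\log^{O(1)}m$ orders.
3. Power means with exponent $p\le1$ obey a trichotomy. The lottery loss tends to $r^{1/p-1}$ for $p>0$, is $\Theta(m^{r-1})$ for $p=0$ (Nash welfare), and is $\Theta(\log^{r-1}m)$ for $p<0$. No monotone homogeneous evaluation is asymptotically worse than Nash welfare. With integer utilities at most $m$, the Nash loss is still the square of the egalitarian loss, up to $\log\log m$ factors.

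**Related Work.** Utility-based manipulation of multiwinner rules goes back to Meir et al. [9]. Obraztsova et al. [10] studied it under lexicographic and uniformly random tie-breaking. The closest results to ours are the two propositions of [3] mentioned above, and we know of no earlier quantitative version of them. Kleinberg and Raghu [7] ask when ranking individuals by a test score yields a good team, for objectives such as the expected best performance. Randomized fair rankings [4, 5] concern a known pool of candidates, whereas our difficulty is that the pool is unknown. Our menus resemble the portfolios of Gupta et al. [6], where the unknown is the objective.

We borrow several techniques. Sampling at a guessed power-of-two rate is the isolation idea of Valiant and Vazirani [11], also familiar from radio networks [2]. Random sets of random density serve as hard instances in [1]. Our union bound for menus follows the probabilistic construction of selective families [8], and the deletion step in Theorem 3 is a standard lower-bound argument for such families. The additional difficulty here is that several unknown sets, at an unknown utility scale, must be served by one prefix of one order.

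**Organization.** Sections 2 and 3 give notation and the model. Section 4 treats egalitarian evaluation, and Section 5 treats the other power means. Table 1 in Section 6 collects the results.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. Logarithms are binary. There are a set $C$ of $m$ candidates and $r\ge2$ manipulators with utility functions $U=(u_1,\dots,u_r)$, where $u_i\colon C\to\mathbb N=\{0,1,\dots\}$. We write $u_i(S)=\sum_{c\in S}u_i(c)$ and $u(c)=(u_1(c),\dots,u_r(c))$. Throughout, $r$ is fixed. Hidden constants depend only on $r$, and on $\varepsilon$ or $p$ where these occur.

An *evaluation* is a coordinatewise nondecreasing function $W\colon\mathbb R_{\ge0}^r\to\mathbb R_{\ge0}$ with $W(ty)=tW(y)$ for all $t\ge0$. We put $W(S)=W(u_1(S),\dots,u_r(S))$. The main examples are the power means $M_p(y)=(\frac1r\sum_i y_i^p)^{1/p}$, extended by continuity. Here $M_1$ is the utilitarian evaluation up to scaling, $M_0(y)=(\prod_i y_i)^{1/r}$ is *Nash welfare*, and $M_{-\infty}=\min$ is the *egalitarian* evaluation $\operatorname{egal}$.

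As in [3], a shortlist is called an *egroup*. A *tie* $\tau=(C^+,P,k)$ consists of disjoint sets of *confirmed* and *pending* candidates and an egroup size $k$. It has $s=k-|C^+|$ *open seats*, where $1\le s\le|P|$. Optimistic tie-breaking achieves
$$\operatorname{opt}(\tau)=\max\{W(C^+\cup S): S\subseteq P,\ |S|=s\},$$
and $S^*$ denotes a maximizing set. A linear order $\succ$ on $C$ selects the egroup $\tau[\succ]$ consisting of $C^+$ and the first $s$ members of $P$. Thus, if a prefix $T$ of the order satisfies $|T\cap P|\le s$, then all of $T\cap P$ is selected.

To *thin a set with $L$ scales*, draw $g$ uniformly from $\{0,\dots,L-1\}$ and keep each element independently with probability $2^{-g}$. We often use that a binomial variable $X$ with mean $\mu>0$ satisfies, by Chebyshev's inequality,
$$\Pr[X\le\mu/2]\le4/\mu.\tag{1}$$

**Lemma 1.**

*(a) There is an absolute constant $\gamma>0$ with the following property. If $n>h\ge1$ are integers and $X\sim\mathrm{Bin}(n,q)$ with $h/4<nq\le h/2$, then $\Pr[h/8\le X\le h]\ge1-e^{-\gamma h}$.*

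*(b) Let $Y$ arise by thinning a set with $L$ scales. For every fixed set $T$ and all integers $1\le x\le k$,*
$$\Pr[x\le|T\cap Y|\le k]\le\frac{8+\log(k/x)}{L}.$$

*Proof.* (a) By the Chernoff bounds, the failure probability is at most $e^{-h/32}+e^{-h/12}$. For $h\ge64$, this is at most $e^{-h/64}$. For $h<64$, let $j=\lceil h/8\rceil\le\min\{h,8\}$. Since $q\le1/2$,
$$\Pr[X=j]\ge(nq/j)^j\,4^{-nq}\ge4^{-40}.$$
So $\gamma=4^{-40}/64$ works.

(b) The $L$ conditional means $\mu$ of $|T\cap Y|$ form a geometric sequence with ratio $1/2$. We sum the conditional probabilities. Scales with $\mu<x$ contribute at most $\sum\mu/x\le2$ by Markov's inequality. Scales with $\mu>2k$ contribute at most $\sum4/\mu\le4$ by (1). At most $2+\log(k/x)$ scales remain. ∎

## 3 Model for Approximate Simulation

**Definition 1.** Fix $U$ and an evaluation $W$.

- A *lottery* is a probability distribution over orders of $C$. Its *loss* is the least $\rho\in[1,\infty]$ such that $\mathbb E\,W(\tau[\succ])\ge\operatorname{opt}(\tau)/\rho$ for every tie $\tau$.
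- A *menu* is a set of orders of $C$. It *$\alpha$-simulates* $W$ if, for every tie $\tau$, it contains an order with $W(\tau[\succ])\ge\operatorname{opt}(\tau)/\alpha$.

The tie is arbitrary, but it does not depend on the outcome of the lottery. A one-element menu that 1-simulates $W$ is a $\{U\}$-simulator in the terminology of [3].

For *pessimistic* egalitarian tie-breaking, $r$ orders are enough: a worst egroup is obtained by sorting the candidates by increasing $u_i$ for some $i$ [3, proof of Theorem 1]. The optimistic case is very different, which is why we allow approximation.

**Observation 1.** *For $r=2$ and $m=4n$, a menu that 1-simulates $\operatorname{egal}$ may need $\binom{2n}{n}$ orders.*

*Proof.* Let $K=2^{2n}$. For $j\in[2n]$, let $u(c_j)=(K+2^j,K-2^j)$ and $u(c_j')=(K-2^j,K+2^j)$. For an $n$-element set $J\subseteq[2n]$, take $C^+=\{c'_j:j\in J\}$, $P=\{c_1,\dots,c_{2n}\}$, and $k=2n$. All egroups have the same total utility. It is split evenly only by selecting $\{c_j:j\in J\}$. However, an order selects the same pending candidates for every $J$. ∎

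## 4 Simulating Egalitarian Tie-Breaking

In this section, $W=\operatorname{egal}$.

### 4.1 Upper Bounds: Guessing $r-1$ Rates Is Enough

Sorting by utility fails because the favorites of one manipulator can crowd out those of another. Sampling each manipulator's candidates at a suitable rate repairs this. Two facts keep the guessing cheap. Scanning by decreasing utility finds the right utility scale without a guess, and the manipulator who is satisfied last needs no sampling. When there are fewer open seats than manipulators, several manipulators must share a candidate, so we work with teams.

A *grouping* $G=(G_1,\dots,G_d)$ is a list of $d\in[r]$ disjoint nonempty subsets of $[r]$, called *teams*. The *value* of a pair $(j,c)\in[d]\times C$ is $\min_{i\in G_j}u_i(c)$. For each grouping, fix a list of all pairs sorted by nonincreasing value.

Given sets $R_1,\dots,R_d\subseteq C$, build an order $\succ_{G,R}$ by scanning this list. At pair $(j,c)$, append $c$ if $c\in R_j$ and $c$ has not been appended yet. At the end, append the remaining candidates.

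**Lemma 2.** *For every tie $\tau$, there are a grouping $G$, a power of two $h\in[m]$, and sets $Q_1,\dots,Q_d\subseteq P$ with $\min_j|Q_j|\le h$ such that the following holds. If, for all $j$,*
$$R_j=C\ \text{ when }|Q_j|\le h,\qquad h/8\le|R_j\cap Q_j|\le h\ \text{ when }|Q_j|>h,\tag{2}$$
*then $\operatorname{egal}(\tau[\succ_{G,R}])\ge\operatorname{opt}(\tau)/(64r)$.*

*Proof.* Call manipulator $i$ *needy* if $u_i(C^+)<\operatorname{opt}(\tau)/2$. The other manipulators are satisfied by every order. If nobody is needy, take $d=h=1$ and $Q_1=\emptyset$. Otherwise let $\theta=\operatorname{opt}(\tau)/(4s)>0$. Every needy $i$ has $u_i(S^*)>2s\theta$.

If $s\ge r$, let the teams be the singletons of the needy manipulators, and let $h$ be the largest power of two with $h\le s/r$. The members of $S^*$ that are worth at least $\theta$ to a needy manipulator give it at least $s\theta\ge h\theta$ in total.

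If $s<r$, assign to each needy manipulator a member of $S^*$ worth at least $\theta$ to it. Manipulators with the same assigned candidate form a team, and $h=1$.

In both cases $dh\le s<2rh$. Call a pair $(j,c)$ *pending* if $c\in P$. For every team, the pending pairs of value at least $\theta$ have total value at least $h\theta$.

Let $I$ be the shortest initial segment of the list in which the pending pairs of every team have total value at least $h\theta$. All pairs in $I$ have value at least $\theta$. Put $Q_j=\{c\in P:(j,c)\in I\}$. If the last pair of $I$ belongs to team $j$, then the earlier pending pairs of that team have total value below $h\theta$. Hence $|Q_j|\le h$.

Now assume (2). The candidates appended while scanning $I$ form a prefix whose pending members are $\bigcup_j(R_j\cap Q_j)$. There are at most $dh\le s$ of them, so all are selected. By (2), every member of $G_j$ receives from $R_j\cap Q_j$ a utility of at least
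$$\frac{h\theta}{8}=\frac{h\operatorname{opt}(\tau)}{32s}\ge\frac{\operatorname{opt}(\tau)}{64r}.\qquad∎$$

**Theorem 1.** *For every $U$, there is a lottery with egalitarian loss $O(\log^{r-1}m)$. It achieves $\operatorname{opt}(\tau)/(64r)$ with probability $\Omega(1/\log^{r-1}m)$ in every tie $\tau$. There is also a menu of $O(m\log^{r-2}m)$ orders that $64r$-simulates $\operatorname{egal}$.*

*Proof.* Let $L=\lceil\log m\rceil+1$. A *pattern* is a grouping $G$ with $d$ teams, together with a vector $g\in\{0,\dots,L\}^d$ that has a zero entry. To *draw* from a pattern, put each candidate into each $R_j$ independently with probability $2^{-g_j}$, and output $\succ_{G,R}$.

Given a tie, take $G$, $h$, and the sets $Q_j$ from Lemma 2. Put $g_j=0$ if $|Q_j|\le h$. Otherwise let $g_j$ be the positive integer with $h/4<|Q_j|2^{-g_j}\le h/2$. In both cases $h2^{g_j}<4m$, so $(G,g)$ is a pattern. By Lemma 1(a), a draw from it satisfies (2) with probability at least
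$$(1-e^{-\gamma h})^{r-1}\ge1-e^{-\beta h},\tag{3}$$
where $\beta>0$ depends only on $r$. Such a $\beta$ exists because $-\frac1h\ln\bigl(1-(1-e^{-\gamma h})^{r-1}\bigr)$ is positive for every $h$ and tends to $\gamma$.

**The lottery.** Draw from a uniformly random pattern. There are $O(L^{r-1})$ patterns, so the claim follows from (3).

**The menu.** Fix a power of two $h\in[m]$ and a pattern whose largest entry $g^*$ satisfies $n:=h2^{g^*}<4m$. Consider all ties that lead to this $h$ and this pattern. For them, condition (2) depends only on the sets $Q_j$ with $g_j>0$, and each of these has at most $n$ elements.

The number of subsets of $C$ of size at most $n$ is at most $(em/n)^n$ if $n\le m$, and it is $2^m$ otherwise. Both numbers are at most $e^{2\sqrt{mn}}$. So there are at most $e^{2r\sqrt{mn}}$ different conditions. By (3) and the union bound, some choice of
$$1+\left\lfloor\frac{2r\sqrt{mn}}{\beta h}\right\rfloor$$
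draws satisfies each condition at least once. Put these orders into the menu.

For given $h$ and $g^*$ there are $O(L^{r-2})$ patterns, because either all entries are zero or two entries are fixed to $0$ and $g^*$. As $g^*$ increases, $\sqrt{mn}$ grows geometrically and stays below $2m$. Hence each $h$ contributes $O((L+m/h)L^{r-2})$ orders. Summing over the powers of two gives $O((L^2+m)L^{r-2})=O(m\log^{r-2}m)$. ∎

### 4.2 Lower Bounds: No Guess Can Be Saved

All remaining lower bounds use $C^+=\emptyset$ and a single value of $k$. They therefore hold even if only the pending set is unknown. They use disjoint *genres* $A_1,\dots,A_r\subseteq C$ of size $a=\lfloor m/r\rfloor$, where $u_i$ is zero outside $A_i$. In the *0/1 instance*, $u_i$ equals one on $A_i$.

**Theorem 2.** *Let $k\ge r$ and let $m/k$ be sufficiently large. In the 0/1 instance, every lottery has egalitarian loss $\Omega(\log^{r-1}(m/k))$ on the ties with $C^+=\emptyset$ and egroup size $k$.*

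*Proof.* Let $L=\lfloor\frac12\log(a/k)\rfloor$. Obtain $P$ by thinning the genres independently with $L$ scales. Call $P$ *rich* if it has more than $k$ members of each genre. All conditional means of $|P\cap A_i|$ are at least $\sqrt{ak}\ge2k$. By (1), $P$ is rich with probability at least $1-4r/\sqrt{ak}\ge1/2$. A rich $P$ has optimum $\lfloor k/r\rfloor\ge k/(2r)$.

Fix an order. Let $Z$ be the value it achieves if $P$ is rich, and let $Z=0$ otherwise. Suppose that $Z\ge x\ge1$, and consider the shortest prefix with at least $x$ pending members of each genre. It ends at the $x$-th pending member of some genre $A_j$, and it contains between $x$ and $k$ pending members of every other genre.

For fixed $j$ and $x$, the prefix ending at the $x$-th pending member of $A_j$ is determined by $P\cap A_j$. So it is independent of the other genres, and Lemma 1(b) gives
$$\mathbb E Z\le\sum_{x=1}^k r\left(\frac{8+\log(k/x)}L\right)^{r-1}\le\frac{rk}{L^{r-1}}\int_0^1\Bigl(8+\log\frac1t\Bigr)^{r-1}dt=O\!\left(\frac{k}{L^{r-1}}\right).$$
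This bound holds for every order, hence also on average over a lottery. A lottery with loss $\rho$ has $\mathbb EZ\ge k/(4r\rho)$. Therefore $\rho=\Omega(L^{r-1})$. ∎

For menus, the genres play three different roles. One genre forces the order to stop at a particular candidate. Another $r-2$ genres hide their densities. The remaining genre is chosen to defeat every prefix that survives.

**Theorem 3.** *For every $\alpha\ge1$, there are utilities with $O(m\log(2\alpha))$ bits each for which every menu that $\alpha$-simulates $\operatorname{egal}$ has $\Omega(m\log^{r-2}m)$ orders. The hidden constant does not depend on $\alpha$.*

*Proof.* Let $K=\lfloor\alpha\rfloor+1$ and $A_1=\{c_1,\dots,c_a\}$. Put $u_1(c_b)=K^b$, and for $i\ge2$ let $u_i$ equal $K^a$ on $A_i$. Consider ties with $k=r$ and
$$P=\{c_1,\dots,c_b\}\cup X\cup Y_3\cup\dots\cup Y_r,$$
where $X\subseteq A_2$ and $Y_i\subseteq A_i$ are nonempty. The optimum is $K^b$. An egroup within factor $\alpha$ of it consists of $c_b$ and one member of each other genre.

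Call a set $T$ *live* if $T\cap\{c_1,\dots,c_b\}=\{c_b\}$ and $|T\cap Y_i|=1$ for all $i\ge3$. The menu must contain an order with a live prefix $T$ such that $|T\cap X|=1$.

Choose $b\in[a]$ uniformly. Independently, obtain each $Y_i$ by thinning $A_i$ with $L=\lfloor\frac12\log a\rfloor$ scales. A fixed $T$ satisfies the first condition for at most one $b$. By Lemma 1(b), it is live with probability at most $(8/L)^{r-2}/a$.

A menu of $t$ orders has at most $tm$ nonempty prefixes. For large $m$, all $Y_i$ are nonempty with probability above $1/2$. By Markov's inequality, we can fix $b$ and nonempty sets $Y_i$ with at most $2tm(8/L)^{r-2}/a$ live prefixes.

Suppose that there are fewer than $a$ live prefixes. Start with $X=A_2$. While some live prefix meets $X$ in exactly one candidate, delete that candidate from $X$. Each live prefix causes at most one deletion, so the final $X$ is nonempty. No live prefix meets it exactly once, a contradiction. Hence
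$$t\ge\frac{a^2}{2m}\left(\frac L8\right)^{r-2}.\qquad∎$$

Polynomially large menus are unavoidable even for the simplest utilities.

**Proposition 1.** *In the 0/1 instance, a menu that $\alpha$-simulates $\operatorname{egal}$ for some finite $\alpha$ has $\Omega(m^{1-1/r})$ orders.*

*Proof.* Let the menu have $t\le a$ orders, and let $J=\lfloor a/t\rfloor$. Put $X_i^1=A_i$. Obtain $X_i^{j+1}$ from $X_i^j$ by removing all candidates that come first within $X_i^j$ in some order of the menu. The sets $X_i^1,\dots,X_i^J$ are nonempty.

For each tuple $(j_1,\dots,j_r)\in[J]^r$, take $P=\bigcup_iX_i^{j_i}$ and $k=r$. An order achieves positive value only if one of its prefixes meets every $X_i^{j_i}$ exactly once. That prefix misses every $X_i^{j_i+1}$, and so do all shorter prefixes. Hence the tuples served by one order form a chain in $[J]^r$, which has at most $rJ$ elements. Thus $rt\ge J^{r-1}\ge(a/2t)^{r-1}$, and the claim follows. ∎

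### 4.3 Factor $1+\varepsilon$: Near-Linear Menus Still Suffice

The exponential bound of Observation 1 disappears once any fixed error is allowed. As is usual in approximation schemes, we separate heavy from light candidates by a gap. We then have to describe a nearly optimal selection by constantly many rounded numbers. The description must be monotone in the utilities, so that the selections for all utility scales fit into one order.

**Theorem 4.** *For every $\varepsilon>0$, there is a constant $b=b(r,\varepsilon)$ such that the following holds for every $U$. Some lottery achieves $\operatorname{opt}(\tau)/(1+\varepsilon)$ with probability $\Omega(1/\log^bm)$ in every tie $\tau$, and some menu of $O(m\log^bm)$ orders $(1+\varepsilon)$-simulates $\operatorname{egal}$.*

*Proof.* There are at most $m3^m$ ties, so the menu follows from the lottery by independent draws and the union bound. After rescaling $\varepsilon$, it suffices to achieve $(1-10\varepsilon)\operatorname{opt}(\tau)$, where $1/\varepsilon\ge20$ is an integer.

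**Recipes.** A *filter* is a coordinatewise nondecreasing function $x\colon\mathbb R^r_{\ge0}\to[0,1]$. A *recipe* is a finite list of filters $x_1,x_2,\dots$. Draw independent uniform numbers $\xi_{j,c}\in(0,1]$. Filter $x_j$ *passes* candidate $c$ at scale $\theta>0$ if $\xi_{j,c}\le x_j(u(c)/\theta)$. Let $T_\theta$ be the set of candidates passed by some filter. These sets grow as $\theta$ decreases, so we can output an order that has all of them as prefixes.

We show that every tie has a recipe that succeeds with constant probability, and that these recipes come from a fixed family of size $\log^{O(1)}m$. The lottery picks a recipe from this family uniformly at random.

**Rounding.** Let $\Lambda$ be the set of nonnegative vectors in $\frac\varepsilon r\mathbb Z^r$ with coordinate sum at most one, and let $N=2|\Lambda|$. Let $\Gamma$ consist of zero and all numbers $(1+\varepsilon)^{-j}\ge\varepsilon/(2mN)$ with $j\in\mathbb N$. Then $|\Gamma|=O(\log m)$. For $t\in[0,1]$, let $\langle t\rangle$ be the largest element of $\Gamma$ that is at most $t$. We have
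$$\langle t\rangle\ge(1-\varepsilon)t-\frac{\varepsilon}{mN}.\tag{4}$$

**Splitting the optimum.** Fix a tie with positive optimum. We work at scale $\theta=\operatorname{opt}(\tau)$ and write $v(c)=u(c)/\theta$. Put $D_i=\max\{0,1-v_i(C^+)\}$. Since $v_i(S^*)\ge D_i$, we can choose vectors $0\le z(c)\le v(c)$ for $c\in S^*$ with $\sum_cz_i(c)=D_i$ for all $i$. The *mass* of $c$ is $\sum_iz_i(c)$. The total mass is at most $r$.

Let $\delta_0=\varepsilon/(4r)$ and $\delta_{j+1}=\delta_j^3$. For some $j<r/\varepsilon$, the candidates with mass in $(\delta_{j+1},\delta_j]$ have total mass at most $\varepsilon$. Put $\delta=\delta_j$ and $\eta=\delta^3$.

Let $c_1,\dots,c_d$ be the *heavy* members of $S^*$, those of mass above $\delta$. Then $d\le r/\delta$, so $d\eta\le\varepsilon$. Let $n$ be the number of *light* members, those of mass at most $\eta$, and let $y\in[0,1]^r$ be the sum of their vectors $z(c)$. We have
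$$d+n\le s\qquad\text{and}\qquad\sum_{j=1}^dz_i(c_j)+y_i\ge D_i-\varepsilon.\tag{5}$$

**Heavy candidates.** Round $z(c_j)$ down to a vector $\lambda_j$ of multiples of $\eta$. Let $Q_j=\{c\in P:v(c)\ge\lambda_j\}$, which contains $c_j$. Use the filter $q_j\mathbf 1[v\ge\lambda_j]$ with $q_j=\langle1/(2|Q_j|)\rangle$. By (4), $q_j\ge1/(4|Q_j|)$. So this filter passes a given member of $Q_j$, and no other pending candidate, with probability at least $1/(8|Q_j|)$.

The sets $Q_j$ have at least $\prod_j\frac{|Q_j|}{2d}$ systems of distinct representatives. To see this, first take $c_j$ for every set of size at most $2d$. Each remaining set then offers at least $|Q_j|/2$ choices.

Hence, with probability at least $(16d)^{-d}$ (read as one if $d=0$), each of these filters passes exactly one pending candidate and these candidates are distinct. They form a set $H$ with
$$|H|=d\qquad\text{and}\qquad v_i(H)\ge\sum_jz_i(c_j)-\varepsilon\quad\text{for all }i.\tag{6}$$

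**Light candidates.** Let $\hat v$ be $v$ with all coordinates capped at $\eta$. We construct one more filter such that, with probability at least $1/2$, the set $F$ of pending candidates it passes satisfies
$$|F|\le n\qquad\text{and}\qquad\hat v_i(F):=\sum_{c\in F}\hat v_i(c)\ge y_i-7\varepsilon\quad\text{for all }i.\tag{7}$$
If $n<\varepsilon/\eta$, then $y_i<\varepsilon$ and the zero filter works. So assume $n\ge\varepsilon/\eta$. For a filter $x$, put $V(x)=\sum_{c\in P}x(v(c))\,\hat v(c)$.

For $\mu\in\Lambda$, give each pending candidate the score $\langle\mu\cdot\hat v(c)\rangle$, and let $t\in\Gamma$ be the $n$-th largest score. Choose $q\in[0,1]$ so that the filter
$$x_\mu=q\,\mathbf 1[\langle\mu\cdot\hat v\rangle\ge t]+(1-q)\,\mathbf 1[\langle\mu\cdot\hat v\rangle>t]$$
sums to $n$ over $P$. Then $\mu\cdot V(x_\mu)$ is at least the sum of the $n$ largest scores, and hence at least the total score of the light candidates. These satisfy $\hat v(c)\ge z(c)$, so (4) gives $\mu\cdot V(x_\mu)\ge\mu\cdot y-2\varepsilon$.

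Every probability vector $\nu\in\mathbb R^r$ can be rounded down to some $\mu\in\Lambda$ with $\|\nu-\mu\|_1\le\varepsilon$. Then
$$\nu\cdot V(x_\mu)\ge\mu\cdot V(x_\mu)\ge\nu\cdot y-3\varepsilon.$$
By the minimax theorem, some convex combination $\bar x$ of the filters $x_\mu$ satisfies $V_i(\bar x)\ge y_i-3\varepsilon$ for all $i$.

Now $\bar x$ is a convex combination of $N$ indicator functions. Replace each coefficient $w$ by $\langle(1-\varepsilon)w\rangle$, and use the resulting filter $x$. It sums to at most $(1-\varepsilon)n$ over $P$. By (4),
$$V_i(x)\ge(1-\varepsilon)^2V_i(\bar x)-\varepsilon\ge y_i-6\varepsilon.$$

Chebyshev's inequality gives $\Pr[|F|>n]\le1/(\varepsilon^2n)\le\eta/\varepsilon^3$. If $V_i(x)<\varepsilon$, then the requirement on coordinate $i$ in (7) is trivial. Otherwise, $\hat v_i(F)$ has mean $V_i(x)$ and variance at most $\eta V_i(x)$. So it falls below $(1-\varepsilon)V_i(x)$, which is at least $y_i-7\varepsilon$, with probability at most $\eta/\varepsilon^3$. Since $(r+1)\eta/\varepsilon^3\le1/2$, this proves (7).

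**Putting the parts together.** The events (6) and (7) are independent, so both hold with constant probability. In that case $T_\theta\cap P=H\cup F$ has at most $s$ members, and all of them are selected. By (5)–(7),
$$v_i(H\cup F)\ge v_i(H)+\hat v_i(F)-d\eta\ge D_i-10\varepsilon.$$
So every manipulator receives at least $(1-10\varepsilon)\operatorname{opt}(\tau)$.

The recipe is specified by $\eta$, $d$, and the vectors $\lambda_j$, for which there are constantly many choices, and by constantly many elements of $\Gamma$. Hence there are $\log^{O(1)}m$ recipes. ∎

## 5 Simulating Other Evaluations

For $p<0$, we have $\operatorname{egal}\le M_p\le r^{1/|p|}\operatorname{egal}$. Theorems 1–3 therefore carry over.

**Corollary 1.** *Fix $p<0$. The worst-case loss of the best lottery for $M_p$ is $\Theta(\log^{r-1}m)$. For every $\alpha\ge64r^{1+1/|p|}$, the worst-case size of a smallest menu that $\alpha$-simulates $M_p$ is $\Theta(m\log^{r-2}m)$.*

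One might expect the loss to decrease steadily as $p$ moves from $-\infty$ to $1$. Instead, it peaks at $p=0$.

### 5.1 Positive Exponents: One Order Is Asymptotically Optimal

**Proposition 2.** *Fix $0<p\le1$. For every $U$, a single order has loss at most $r^{1/p-1}$ for $M_p$. In the 0/1 instance, every lottery has loss at least $r^{1/p-1}-o(1)$ as $m\to\infty$.*

*Proof.* Sorting by $\sum_iu_i(c)$ maximizes $M_1$ in every tie [3, Proposition 1]. The upper bound follows from $r^{1-1/p}M_1\le M_p\le M_1$.

For the lower bound, use the random set $P$ from Theorem 2 with $k=r$. It is rich with probability $1-o(1)$, and then the optimum is one. An egroup from a single genre has value $r^{1-1/p}$.

Suppose that a fixed order selects from at least two genres. Then, for some $i\ne j$, the prefix ending at the first pending member of $A_j$ contains between $1$ and $r$ pending members of $A_i$. By Lemma 1(b), this has probability $O(1/\log m)$. So every order, and hence every lottery, achieves at most $r^{1-1/p}+o(1)$ on average over the rich sets. ∎

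### 5.2 Nash Welfare: The Compromise Is Worst

**Theorem 5.**

*(a) For every evaluation $W$ and every $U$, some menu of $O(m^{r-1})$ orders $2r$-simulates $W$. The uniform lottery over this menu has loss $O(m^{r-1})$.*

*(b) For every $\alpha\ge1$, there are utilities with $O(m\log(\alpha m))$ bits each such that, for Nash welfare, every lottery has loss $\Omega(m^{r-1})$ and every $\alpha$-simulating menu has $\Omega(m^{r-1})$ orders.*

*Proof.* (a) For each set of fewer than $r$ candidates, include an order that starts with this set. These orders solve all ties with $s<r$ optimally.

Let $\pi_i(c)$ be the position of $c$ in a ranking by nonincreasing $u_i$. For each $\sigma\in\{-m,\dots,m\}^{r-1}\times\{0\}$, include an order sorted by nondecreasing key $\min_i(\pi_i(c)+\sigma_i)$.

Given a tie with $s\ge r$, put $h=\lfloor s/r\rfloor$. Let $t_i$ be the position of the $h$-th pending candidate in ranking $\pi_i$, and take $\sigma_i=t_r-t_i$. The candidates with key at most $t_r$ form a prefix. Its pending members are the union, over all $i$, of the first $h$ pending candidates of $\pi_i$. There are at most $s$ of them, so all are selected. Each manipulator thus receives at least an $h/s\ge1/(2r)$ fraction of its utility for $C^+\cup S^*$. The claim follows because $W$ is monotone and homogeneous.

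(b) Let $K=\lceil\alpha\rceil+a^r$, $A_i=\{c_{i,1},\dots,c_{i,a}\}$, and $u_i(c_{i,j})=K^{rj}$. For $b\in[a]^r$, take $k=r$ and $P_b=\{c_{i,j}:j\le b_i\}$. The unique optimal egroup is $\{c_{1,b_1},\dots,c_{r,b_r}\}$. Every other egroup is worse by a factor of at least $K$.

If a prefix $T$ meets $P_b$ in exactly the optimal egroup, then $b_i$ is the least index that occurs in $T\cap A_i$. So $T$ determines $b$, and each order is optimal for at most $m$ of the $a^r$ ties. A menu therefore needs at least $a^r/m$ orders. Averaging over $b$ shows that a lottery with loss $\rho$ satisfies $1/\rho\le m/a^r+1/K\le(m+1)/a^r$. ∎

Part (b) uses binary-encoded utilities, as the model of [3] permits. With small utilities the loss becomes polylogarithmic, but the exponent is twice the egalitarian one.

**Theorem 6.** *For utilities in $\{0,\dots,m\}$, the worst-case loss of the best lottery for Nash welfare is*
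$$O\bigl((\log^2m)^{r-1}\bigr)\qquad\text{and}\qquad\Omega\!\left(\Bigl(\frac{\log^2m}{\log\log m}\Bigr)^{r-1}\right).$$

*Proof.* **Upper bound.** Consider a tie with positive optimum, and let $y\in[1,m^2]^r$ be the utility vector of an optimal egroup. Guess integer powers of two $\lambda_i$ with $\lambda_i\le y_i/y_r<2\lambda_i$. Since $\lambda_r=1$, there are $O(\log^{r-1}m)$ possibilities. Run the lottery of Theorem 1 for the utilities $u_i/\lambda_i$, after clearing denominators by a common factor.

For the correct guess, the egalitarian optimum of the utilities $u_i/\lambda_i$ is at least $y_r$. So, with overall probability $\Omega(1/\log^{2r-2}m)$, every manipulator $i$ receives at least $\lambda_iy_r/(64r)\ge y_i/(128r)$.

**The hard instance.** Let $B=\lfloor(\log m)/r\rfloor$. In each genre $A_i$, choose $B$ disjoint blocks of size $a'=\lfloor a/B\rfloor$, and let $u_i$ equal $2^{r\ell}\le m$ on block $\ell\in[B]$. Put $L=\lfloor\frac12\log a'\rfloor$ and
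$$\kappa=B^{1/L}-1=O\!\left(\frac{\log\log m}{\log m}\right).$$

Independently for every block, draw $g\in\{0,\dots,L-1\}$ with probability $\phi_g=\kappa(1+\kappa)^g/(B-1)$, and keep each member independently with probability $2^{-g}$. Draw $b_1,\dots,b_r\in[B]$ independently and uniformly. Let $P$ consist of the kept members of blocks $1,\dots,b_i$ of each $A_i$, and let $k=r$. With probability $1-o(1)$, every block keeps a member. In that case the optimum is $2^{b_1+\dots+b_r}$.

**One block.** Fix a set $T$ and a block. Let $z$ be the probability that exactly one member of $T$ in this block is kept, and let $w$ be the probability that at least one is kept. We claim that
$$z=O\bigl(\kappa\,(w+1/B)\bigr).\tag{8}$$

We may assume that $T$ has $n\ge1$ members in the block. Put $g_0=\min\{\lfloor\log n\rfloor,L-1\}$. Given $g$, exactly one member is kept with probability at most $4\cdot2^{-|g-g_0|}$. This follows from Markov's inequality for $g>g_0$ and from (1) for $g<g_0$, and it is trivial for $g=g_0$. For large $m$ we have $1+\kappa\le3/2$, so $z=O(\phi_{g_0})$.

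Each $g\le g_0$ gives a mean of at least one, so $w\ge\frac12\sum_{g\le g_0}\phi_g$. Summing the geometric series yields
$$\phi_{g_0}=\kappa\Bigl(\sum_{g<g_0}\phi_g+\frac1{B-1}\Bigr),$$
and (8) follows.

**One genre.** Let $Z_i(T)=2^{\ell-b_i}$ if $T\cap P\cap A_i$ is a single candidate from block $\ell$, and let $Z_i(T)=0$ otherwise. Write $z_\ell$ and $w_\ell$ for the above probabilities in block $\ell$ of $A_i$. Summing over $b_i\ge\ell$ gives
$$\mathbb EZ_i(T)\le\frac2B\sum_{\ell=1}^Bz_\ell\prod_{\ell'<\ell}(1-w_{\ell'})=O(\kappa/B).$$
The last step uses (8) and $\sum_\ell w_\ell\prod_{\ell'<\ell}(1-w_{\ell'})\le1$.

**All genres.** Fix an order. Let $T_j$ be its prefix ending at the first pending member of $A_j$, or the empty set if there is none. Suppose that every block keeps a member. The order achieves positive value only by selecting one candidate of each genre, and then it selects $T_j\cap P$ for some $j$. So the ratio of its value to the optimum is at most $\sum_j\prod_{i\ne j}Z_i(T_j)$.

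The genres are independent, and $T_j$ depends only on genre $j$. Hence this sum has expectation $O((\kappa/B)^{r-1})$. Averaging over a lottery shows that its loss is $\Omega((B/\kappa)^{r-1})$, as claimed. ∎

## 6 Conclusion

**Table 1.** Worst-case bounds for a fixed number $r\ge2$ of manipulators and fixed $p$. Utilities are unrestricted unless stated otherwise.

| evaluation | loss of the best lottery | menu size for factor $\alpha$ | reference |
|---|---|---|---|
| $M_p$, $0<p\le1$ | $r^{1/p-1}-o(1)$ | $1$ for $\alpha\ge r^{1/p-1}$ | Prop. 2 |
| Nash | $\Theta(m^{r-1})$ | $\Theta(m^{r-1})$ for $\alpha\ge2r$ | Thm. 5 |
| Nash, utilities at most $m$ | $(\log m)^{2r-2-o(1)}$ | not determined | Thm. 6 |
| $M_p$, $p<0$ | $\Theta(\log^{r-1}m)$ | $\Theta(m\log^{r-2}m)$ for $\alpha\ge64r^{1-1/p}$ | Cor. 1 |
| egalitarian | $\Theta(\log^{r-1}m)$ | $\Theta(m\log^{r-2}m)$ for $\alpha\ge64r$; $m\log^{O(1)}m$ for fixed $\alpha>1$ | Thms. 1–4 |

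A single lexicographic rule can leave an egalitarian coalition with nothing. For a coalition of fixed size, a suitable random rule loses only a polylogarithmic factor, and a near-linear number of rules comes arbitrarily close to optimistic tie-breaking. Nash welfare is harder because it compares no utility scales across manipulators, so their relative scales have to be guessed as well.

Several questions remain. For 0/1 utilities and $\alpha\ge64r$, the egalitarian menu size lies between $\Omega(m^{1-1/r})$ and $O(m\log^{r-2}m)$. The exponent in Theorem 4 is very large, and we do not know whether it must grow as $\varepsilon$ decreases. Our egalitarian menus come from the probabilistic method, and explicit ones would be welcome. Finally, we have not optimized the dependence on $r$, which matters for coalitions that grow with the number of candidates.
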